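# Inpainting by Edge Enhancing Diffusion: Sharp Edges and Euler Spirals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the curves by which edge enhancing diffusion (EED) continues sharp edges across a hole of fixed size. We consider binary images whose smooth edges meet the hole transversally and a rapidly decaying diffusivity such as Weickert's, and we let the presmoothing scale $\sigma$ tend to zero. If a steady state is, at scale $\sigma$, within a fixed tolerance of a shape with locally almost straight, uniformly regular edges, then its edges are within $O(\sigma)$ of Euler spirals tangent to the known edges. Conversely, every completion by disjoint nondegenerate Euler spirals with these tangents is a limit of steady states. On sufficiently fine grids it is also approximated by fixed points of the adaptive Haar-wavelet algorithm of Chan, Setzer, and Steidl. In particular, the EED inpainting problem can have arbitrarily many solutions.

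**Key words.** image inpainting, anisotropic diffusion, Euler spiral, sharp interface limit, wavelet shrinkage

**AMS subject classifications.** 68U10, 35B25, 35J60, 94A08

## 1. Introduction

When an edge disappears into a missing region, an inpainting method has to choose a curve by which to continue it. We study this choice for EED. Let $G\subset\mathbb R^2$ be the hole, $f$ the image known outside $G$, and $K$ the Gaussian of standard deviation $\sigma$. EED inpainting asks for a solution of

$$\nabla\cdot\big(D(\nabla K*u)\nabla u\big)=0\ \text{ in }G,\qquad u=f\ \text{ outside }G.\tag{1}$$

The matrix $D(\xi)$ has the eigenvalue $g(|\xi|)$ in the direction $\xi$ and the eigenvalue $1$ in the orthogonal direction. The operator is due to Weickert [16], as is the diffusivity

$$g_W(t)=1-\exp\big(-3.31488\,(\alpha/t)^8\big),\qquad g_W(0)=1.\tag{2}$$

It was applied to inpainting in [7, 17] and is among the best operators for inpainting-based compression [15].

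Building on the scheme of [18], Chan, Setzer, and Steidl [4] turned EED into a multilevel wavelet method. With the undecimated Haar transform $A$ and a shrinkage operator $T_v$ steered by an image $v$, their Algorithm (E) has the following form.

> **Algorithm (E)**
>
> Choose $u_0$. For $r=0,1,\dots$
>
> (i) compute $v=K*u_r$ and $\hat u_{r+1}=A^{\mathrm T}T_vAu_r$;
>
> (ii) put $u_{r+1}=\hat u_{r+1}$ in $G$ and $u_{r+1}=f$ elsewhere.

In their first experiment this algorithm gave the best result, and it avoided the errors that their soft shrinkage methods made along a circle. Their analysis covers frozen steering only, and it does not address the shape of the restored edges.

The good behavior of EED on curved edges is well documented [14, 15], but it is not apparent from (1). The equation has order two, prescribes only grey values at the boundary, and contains no curvature term. Smooth continuation is usually obtained from fourth order models, such as Euler's elastica [5] or the Cahn–Hilliard model, for which the matching of edge directions was proved in [2]. The recovery theorems for wavelets and shearlets in [8, 11] concern straight singularities and shrinking gaps. For EED, the closest work is that of Bildhauer, Cárdenas, Fuchs, and Weickert [3], who proved the existence of weak solutions. They note that nothing is known about uniqueness and that the dependence on $\sigma$ is an open problem. They convolve over the hole only, whereas we convolve the whole image, as in [4].

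We show that the curves selected by (1) are *Euler spirals*, that is, curves whose curvature is an affine function of arclength. Kimia, Frankel, and Popescu [10] proposed these curves as a model of visual shape completion, on grounds unrelated to diffusion. We assume that the data are binary apart from a transition of width $\sigma^2$, that their edges meet $\partial G$ transversally, and that $g$ decays fast enough. The diffusivity (2) is admissible for every fixed $\alpha$. For small $\sigma$ we prove the following.

- Suppose that a solution resembles at scale $\sigma$, up to a small fixed tolerance, a shape with locally almost straight and uniformly regular edges. Then its edges have width $O(\sigma^2)$ and are $O(\sigma)$-close to Euler spirals which match both the positions and the directions of the known edges (Theorem 4.3).
- Every completion by disjoint nondegenerate Euler spirals tangent to the known edges is approximated to order $\sigma$ by solutions of (1) (Theorem 4.4). On sufficiently fine grids the same holds for fixed points of Algorithm (E) (Theorem 5.2).
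- A disc-shaped hole met by $2N$ radial edges admits at least $\frac1{N+1}\binom{2N}{N}$ solutions (section 6).

The hole need not be small and the spirals need not be close to segments. We do not claim that all solutions are sharp or that the iteration converges.

Section 2 fixes the setting and explains the mechanism. Section 3 analyzes the linear problem with a frozen tensor, and section 4 contains the two main theorems. We pass to the wavelet algorithm in section 5 and give examples in section 6.

## 2. Anisotropic diffusion and Euler spirals

Let $G$ and $E_0$ be bounded open sets with $C^2$ boundaries which intersect transversally in a nonempty set $\mathcal P$. Let $d_0$ be the signed distance to $\partial E_0$, positive in $E_0$. The data are

$$f=\Psi(d_0/\sigma^2),\qquad \Psi(t):=\min\{1,\max\{0,t+\tfrac12\}\}.$$

Thus $f$ is the indicator function $1_{E_0}$, slightly smoothed so that it belongs to $H^1$. The diffusivity $g:[0,\infty)\to(0,1]$ is continuous with $g(0)=1$. It may depend on $\sigma$, and we assume that, for fixed $C_g$ and $p>4$,

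$$g(t)\le q:=C_g\sigma^p\qquad\text{for }t\ge 1/(3\sigma).\tag{3}$$

For (2) this holds with $p=8$. For the Charbonnier diffusivity $(1+t^2/\alpha^2)^{-1/2}$ it holds if $\alpha\le\sigma^{p-1}$.

For $v\in C^1(\mathbb R^2)$, let $S(v)\in f+H_0^1(G)$ be the weak solution of $\nabla\cdot(D(\nabla v)\nabla u)=0$ in $G$. This problem is uniformly elliptic. We have $0\le S(v)\le1$ by the weak maximum principle [9], and the energy estimate shows that $S$ is continuous from $C^1(\overline G)$ to $H^1$. A *solution* of (1) is a function $u$ with $u=S(K*u)$.

A *completion* is a bounded open set $E$ which agrees with $E_0$ outside $\overline G$, lies on one side of its boundary, and is bounded by $\partial E_0\setminus G$ together with disjoint simple $C^1$ curves that join the points of $\mathcal P$ in pairs and otherwise lie in $G$. We call these curves its *arcs*.

We identify $\mathbb R^2$ with $\mathbb C$. Each component of $\partial E$ has a periodic arclength parametrization $\gamma$ with $E$ on the left. We write $\gamma'=e^{i\theta}$ and $n=i\gamma'$, where $\theta$ is continuous except for jumps of size at most $\pi$ at $\mathcal P$. When we consider a single arc, it is $\gamma([0,\ell])$, and

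$$\theta_-:=\theta(0-),\qquad\theta_+:=\theta(\ell+)$$

are the directions of the adjoining known edges.

**Definition 2.1.** Let $L\ge1$. A completion is *$L$-regular* if

(R1) any two points $x,x'$ of one component of $\partial E$ are joined in $\partial E$ by a path of length at most $L|x-x'|$, and different components have distance at least $1/L$;

(R2) on each arc, $\operatorname{dist}(\gamma(s),\partial G)\ge\min\{s,\ell-s\}/L$, and the oscillation of $\theta$ is at most $L$.

It is *$\eta$-flat* if on each component

$$|\theta(s)-\theta(s')|\le\eta\,(1+|s-s'|/\sigma)\qquad\text{for all }s,s'.$$

For fixed $\eta$, flatness is a weak condition. It allows corners of size $\eta$ at $\mathcal P$ and curvature as large as $\eta/\sigma$.

**Definition 2.2.** An *Euler completion* is a completion such that on each arc $\theta$ is a polynomial of degree at most two with end values $\theta_-$ and $\theta_+$. It is *nondegenerate* if on each arc

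$$\int_0^\ell s(\ell-s)\,\gamma'(s)\cdot(\gamma(\ell)-\gamma(0))\,ds\ne0.\tag{4}$$

Condition (4) says that the interpolation problem for Euler spirals with given end points and tangents (see [1, 10]) has a nonzero Jacobian. It holds whenever the tangent never makes an obtuse angle with the chord. It also holds for every circular arc of angle $2\phi<2\pi$, where the integral is a positive multiple of $\sin\phi-\phi\cos\phi$.

*Remark 2.3 (heuristics).* Along an edge of curvature $\kappa$, the smoothed image $v=K*u$ is approximately $\frac12-\sigma\kappa/(2\sqrt{2\pi})$. This expansion underlies the threshold dynamics of Merriman, Bence, and Osher [6, 12]. Since $g$ is tiny near the edge, (1) interpolates the data linearly along the level lines of $v$. Hence $u$ is grey only in the thin band between the level lines through the two end points of the edge, and along this band its value changes linearly. The mean edge therefore crosses the level lines at a constant rate. So $v$ is affine along the edge, and so is $\kappa$.

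## 3. Diffusion with a frozen tensor

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $G,E_0,L,p,C_g$. We write $O(\sigma^\infty)$ for a quantity that is $O(\sigma^N)$ for every $N$. Let $k$ be the one-dimensional Gaussian of standard deviation $\sigma$, and put

$$c_\sigma:=\sqrt{2\pi}\,\sigma,\qquad v_E:=K*1_E,\qquad \|v\|_\sigma:=\sum_{j=0}^2\sigma^j\|\nabla^jv\|_\infty .$$

Throughout this section, $E$ is $L$-regular and $\eta$-flat with $\sigma\le\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant. By (R2), the lengths of the arcs are bounded above, and they are bounded below because $\mathcal P$ is finite.

We first need a form of the expansion in Remark 2.3 that does not refer to curvature. Set

$$R(s):=-\int_{\mathbb R}k(t)\int_s^{s+t}\theta(t')\,dt'\,dt .$$

Then $R'=\theta-k*\theta$. Since $k$ is even, flatness gives $|R|+\sigma|R'|\lesssim\sigma\eta$.

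**Lemma 3.1.** *Along $\partial E$, with one-sided values at $\mathcal P$, we have*

$$c_\sigma\big(v_E\circ\gamma-\tfrac12\big)=R+O(\sigma\eta^2),\qquad c_\sigma(v_E\circ\gamma)'=R'+O(\eta^2),\qquad c_\sigma(\nabla v_E)\circ\gamma=n+O(\eta).$$

*Proof.* We may take $s=0$, $\gamma(0)=0$, and $\theta(0)=0$. By (R1), the points of $\partial E$ in the square $|x_1|,|x_2|\le\sigma/\sqrt\eta$ are of the form $\gamma(t)$ with $|t|\le2L\sigma/\sqrt\eta$. On this range $|\theta|\lesssim\sqrt\eta$, so in the square $E$ is the region above a graph $x_2=Y(x_1)$. With $\langle t\rangle:=1+|t|/\sigma$ we have $|\theta(t)|\le\eta\langle t\rangle$, and therefore

$$Y(t)=\int_0^t\theta+O(\sigma\eta^2\langle t\rangle^3),\qquad |\gamma(t)|^2=t^2\big(1+O(\eta^2\langle t\rangle^2)\big).$$

The second relation gives $c_\sigma K(\gamma(t))=k(t)+O(\eta^2\sigma^{-1}e^{-t^2/(16\sigma^2)})$.

By Gaussian decay and (R1), the exterior of the square contributes $O(\eta^2)$ to $v_E(0)$ and to $\sigma\nabla v_E(0)=\sigma\int_{\partial E}Kn\,ds$. Using $c_\sigma\int_0^Yk=Y+O(|Y|^3/\sigma^2)$, we obtain

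$$c_\sigma\big(v_E(0)-\tfrac12\big)=-\int k(t)\int_0^t\theta\;dt+O(\sigma\eta^2),\qquad c_\sigma\nabla v_E(0)=\int k\,(-\sin\theta,\cos\theta)\,dt+O(\eta^2).$$

The three assertions follow. ∎

Consequently, for every $v$ with $\|v\|_\sigma<\infty$, the function $\omega:=R-c_\sigma(v\circ\gamma-\frac12)$ satisfies on each arc

$$\theta-k*\theta=c_\sigma(v\circ\gamma)'+\omega',\qquad |\omega|+\sigma|\omega'|\lesssim\sigma\big(\eta^2+\|v-v_E\|_\sigma\big).\tag{5}$$

Now assume that $\|v-v_E\|_\sigma\le\eta$, fix an arc, and put

$$y:=c_\sigma\big(v-v(\gamma(0))\big).$$

By Lemma 3.1, $|y\circ\gamma|\le C_1\sigma\eta$ for a constant $C_1$. We set $\delta:=(C_1+1)\sigma\eta\ge\sigma^2$.

**Lemma 3.2.** *A neighborhood of the arc has bi-Lipschitz coordinates $(s,y)\in\Sigma:=[-\sigma,\ell+\sigma]\times[-5\delta,5\delta]$ with the following properties.*

(i) *The point $\gamma(s)$ has first coordinate $s$, and the differential of $(s,y)\mapsto x$ is within $O(\eta)$ of the rotation by $\theta(s)$.*

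(ii) *In $\Sigma$ the hole is given by $s_-(y)<s<s_+(y)$, where $|s_\pm'|\lesssim1$ and $|s_-|+|s_+-\ell|\lesssim\delta$.*

*Proof.* Let $X(s,d):=\gamma(s)+d\,(k*n)(s)$ for $-\sigma\le s\le\ell+\sigma$ and $|d|\le\sigma\sqrt\eta$. Flatness gives $|k*n-n|+\sigma|(k*n)'|\lesssim\eta$, so the differential of $X$ is within $O(\eta)$ of the rotation by $\theta(s)$. On every parameter box of length $\sigma$, the map $X$ is thus a small Lipschitz perturbation of a rigid motion. By (R1), two points with the same image lie in one such box. Hence $X$ is injective.

Lemma 3.1 and the bound $|\nabla^2y|\lesssim1/\sigma$ give

$$\nabla y(X(s,d))=n(s)+O(\eta+|d|/\sigma).$$

We may therefore replace the coordinate $d$ by $y$. The new range contains $\Sigma$, and on $\Sigma$ we have $|d|\lesssim\delta$. This proves (i).

By (R2), $\partial G$ meets the neighborhood only within $O(\sigma)$ of the two end points. There it is a $C^2$ curve through the end point, uniformly transversal to $\gamma'$. Together with (i) this proves (ii). ∎

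We call the pair $(E,v)$ *$\eta$-adapted* if $E$ is $L$-regular and $\eta$-flat, $\|v-v_E\|_\sigma\le\eta$, and $v\circ\gamma$ is an affine function on each arc. The next lemma is the central estimate. It says that solving the linear problem reduces the deviation from $v_E$ from $\eta$ to $O(\eta^2)$.

**Lemma 3.3.** *Let $(E,v)$ be $\eta$-adapted and $u=S(v)$. Then $u-1_E=O(\sigma^\infty)$ at distance at least $C\sigma\eta$ from $\partial E$, and*

$$\|K*u-v_E\|_\sigma\lesssim\eta^2 .$$

*Proof.* We work in $G\cap\Sigma$ for one arc at a time. The arc is the line $y=\beta s$, $0\le s\le\ell$, where $|\beta|\ell\le\delta-\sigma^2$.

On $\Sigma$ we have $|\nabla v|\ge1/(3\sigma)$, so $g\le q$ by (3). Let $\partial_\parallel$ and $\partial_\perp$ be the unit derivatives along and across the level lines of $v$. Then

$$|\nabla\varphi|_D^2:=D\nabla\varphi\cdot\nabla\varphi=(\partial_\parallel\varphi)^2+g\,(\partial_\perp\varphi)^2,$$

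$$\partial_\parallel\varphi=(1+O(\eta))\,\partial_s\varphi,\qquad|\partial_\perp\varphi|\lesssim|\partial_s\varphi|+|\partial_y\varphi|,\qquad dx=(1+O(\eta))\,ds\,dy .$$

Let $f_\pm(y):=f(s_\pm(y),y)$ be the boundary values. Near an end point, the gradients of $d_0$ and $y$ differ by $O(\eta)$. By transversality, $d_0=(1+O(\eta))y$ along $\partial G$ at the first end, and $d_0=(1+O(\eta))(y-\beta\ell)$ at the second. Hence $f_\pm=1_{y>0}$ for $|y|\ge\delta$, and

$$\int|f_\pm'|^2dy\lesssim\sigma^{-2},\qquad \Big|\int(f_--1_{y>0})\,dy\Big|+\Big|\int(f_+-1_{y>\beta\ell})\,dy\Big|\lesssim\eta\sigma^2.\tag{6}$$

*Step 1: decay.* Let $\chi(y)$ be Lipschitz with support in $[\delta,5\delta]$. There $1-u$ vanishes at both ends of each level line. The Poincaré inequality in $s$ and the equation tested with $\chi^2(1-u)$ give

$$\int\chi^2(1-u)^2\lesssim\int\chi^2|\nabla u|_D^2\lesssim q\int\chi'^2(1-u)^2 .$$

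We apply this to a chain of $N$ nested cutoffs. Each application gains a factor $CN^2q/\delta^2\lesssim N^2\sigma^{p-4}$. Arguing in the same way with $u$ for $y<0$, we obtain

$$\int_{2\delta\le|y|\le4\delta}|\nabla u|_D^2=O(\sigma^\infty).\tag{7}$$

Thus there are levels $y_\pm$ with $2\delta<\pm y_\pm<3\delta$ on which $\int|\partial_su|^2ds=O(\sigma^\infty)$, and hence $\sup|u-1_E|=O(\sigma^\infty)$.

Remove from $G$ the strips $y_-\le y\le y_+$ around all arcs. On the remaining set $1_E$ is locally constant, so $u-1_E$ solves the equation. Its boundary values are zero on $\partial G$ and $O(\sigma^\infty)$ on the chosen level lines. The weak maximum principle gives $u-1_E=O(\sigma^\infty)$ on this set. This proves the first assertion, which is clear outside $G$.

*Step 2: energy.* From now on, $\chi(y)$ is a cutoff with $\chi=1$ for $|y|\le3\delta$, $\chi=0$ for $|y|\ge4\delta$, and $|\chi'|\le1/\delta$. Let

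$$U:=(1-\lambda(s))f_-(y)+\lambda(s)f_+(y),$$

where $\lambda$ rises linearly from $0$ to $1$ on $[\ell/3,2\ell/3]$ and is constant on either side. Testing with $\chi^2(u-U)$ and using (6), we get

$$\int\chi^2|\nabla u|_D^2\lesssim\int\chi^2|\nabla U|_D^2+\int|\nabla\chi|_D^2\lesssim\delta+q/\sigma^2+q/\delta\lesssim\delta.\tag{8}$$

*Step 3: mass of the layer.* Let $J:=[C\delta,\ell-C\delta]$, with $C$ so large that $J\times[-5\delta,5\delta]$ lies in $G$. For $s\in J$ put

$$\mu(s):=\int\chi\,\big(u-1_{y>\beta s}\big)\,dy,\qquad\text{so that}\qquad\mu'=\int\chi\,\partial_su\,dy+\beta .$$

For $\varphi\in H_0^1(J)$ we test with $\varphi(s)\chi(y)$. This yields

$$\iint(1+O(\eta))\,\chi\varphi'\,\partial_su\,ds\,dy=-\int g\,\partial_\perp u\,\big(\chi\varphi'\,\partial_\perp s+\varphi\chi'\,\partial_\perp y\big)\,dx .$$

We estimate the term containing $\chi'$ by (7) and the other error terms by (8). Since $\int\varphi'=0$,

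$$\Big|\int_J\mu'\varphi'\Big|\lesssim\big(\eta\delta+\sqrt q\,\delta+O(\sigma^\infty)\big)\|\varphi'\|_{L^2}\lesssim\eta\delta\,\|\varphi'\|_{L^2}.$$

Taking for $\varphi$ the difference between $\mu$ and its affine interpolant on $J$, we see that this difference is $O(\eta\delta)$.

At each end of $J$ we compare $u$ with $f_\pm$ by integrating $\partial_su$ over a region of area $O(\delta^2)$. By (6) and (8), the end values of $\mu$ are $O(\eta\sigma^2+\delta^2+\delta^{3/2})$. As $\delta^{1/2}\lesssim\eta$, we conclude that

$$|\mu|\lesssim\eta\delta\quad\text{on }J.\tag{9}$$

*Step 4: convolution.* Fix $x_0\in\mathbb R^2$. Let $\Phi$ be $\sigma^j$ times a derivative of order $j\le2$ of $K(x_0-\cdot)$. Then

$$|\Phi|+\sigma|\nabla\Phi|\lesssim w:=\sigma^{-2}e^{-|\cdot-x_0|/\sigma},$$

and $\int_{\partial E}w\,ds\lesssim1/\sigma$ by (R1). We split $\int\Phi\,(u-1_E)\,dx$ into four parts.

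1. In the part $\int\Phi\chi\,(u-1_E)\,dx$ over $s\in J$, we replace $\Phi$ by $\Phi(\gamma(s))$ and $dx$ by $ds\,dy$. The error is $O(\delta(\eta+\delta/\sigma)/\sigma)=O(\eta^2)$. What remains is $\int_J\Phi(\gamma(s))\mu(s)\,ds$, which is $O(\eta^2)$ by (9).
2. Neighborhoods of diameter $O(\delta)$ of the points of $\mathcal P$ contribute $O(\delta^2/\sigma^2)=O(\eta^2)$.
3. Along the known edges, $f-1_{E_0}$ is odd in $d_0$ and supported in $|d_0|\le\sigma^2/2$. The argument of part 1 in normal coordinates gives $O(\sigma^2)$.
4. The rest is $O(\sigma^\infty)$ by Step 1.

Adding these bounds proves the second assertion. ∎

## 4. Convergence to Euler spirals

For adapted pairs, (5) says that $\theta-k*\theta$ is nearly constant on each arc. Quadratic polynomials solve this equation exactly. The next lemma shows that nothing else can occur, and it also produces the matching of the tangents.

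**Lemma 4.1.** *Let $1/C_0\le\ell\le C_0$ and $\theta_\pm\in\mathbb R$. Let $\theta:\mathbb R\to\mathbb R$ be measurable and bounded on $(0,\ell)$, with*

$$|\theta(s)-\theta_-|\le C_0|s|\ \ (s<0),\qquad|\theta(s)-\theta_+|\le C_0(s-\ell)\ \ (s>\ell),$$

$$|\theta_+-\theta_-|+\Big|\frac1\ell\int_0^\ell\theta-\theta_-\Big|\le C_0 .$$

*Suppose that $\theta-k*\theta=b+\omega'$ on $(0,\ell)$, where $b\in\mathbb R$, $\omega\in C^1[0,\ell]$, and $|\omega|+\sigma|\omega'|\le\sigma\rho$. If $\sigma$ is small, then*

$$\theta=Q+W+O(\sigma+\rho)\quad\text{on }(0,\ell).$$

*Here $Q$ is a polynomial of degree at most two with end values $\theta_\pm$ and $|Q'|\lesssim1+\rho/\sigma$, while $W$ vanishes at both ends and $|W'|\lesssim\rho/\sigma$. The constants depend only on $C_0$.*

*Proof.* Put $M:=1+|b|/\sigma^2+\rho/\sigma$. Extend $B(s):=bs+\omega(s)$ continuously from $[0,\ell]$ to $\mathbb R$ by constants. Then $|B|+\sigma|B'|\lesssim\sigma^2M$. Define

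$$\Theta(s):=\theta_-+as-\frac2{\sigma^2}\int_0^sB,$$

with $a$ chosen so that $\Theta(\ell)=\theta_+$. We have $|\Theta'|\lesssim M$ on $\mathbb R$. On $[0,\ell]$ we can write $\Theta=Q+W$, with $W$ as asserted and

$$Q(s)=\theta_-+(\theta_+-\theta_-)s/\ell+b\,\sigma^{-2}s(\ell-s).$$

Let $\nu$ have the Fourier transform

$$\hat\nu(\xi)=\frac1{1-e^{-\sigma^2\xi^2/2}}-\frac2{\sigma^2\xi^2}.$$

The singularity at zero is removable, and $\hat\nu-1\in H^1(\mathbb R)$. Thus $\nu$ is a Dirac mass plus an integrable function. By scaling, its total variation is independent of $\sigma$. Since $\Theta''=-2\sigma^{-2}B'$, taking Fourier transforms gives

$$(\Theta+\nu*B')-k*(\Theta+\nu*B')=B'.$$

Hence $z:=\theta-\Theta-\nu*B'$ satisfies $z=k*z$ on $(0,\ell)$. Moreover $|\nu*B'|\lesssim\sigma M$, so outside this interval

$$|z(s)|\le CM\big(\sigma+\operatorname{dist}(s,[0,\ell])\big).$$

The Gaussian satisfies $\int_x^\infty(t-x)k(t)\,dt\le\sigma\int_x^\infty k(t)\,dt$ for $x\ge0$. For $s\in(0,\ell)$ it follows that

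$$|z(s)|-2CM\sigma\le\int_0^\ell k(s-t)\big(|z(t)|-2CM\sigma\big)\,dt .$$

Because $\sup_s\int_0^\ell k(s-t)\,dt<1$, this forces $|z|\le2CM\sigma$. We have shown that $\theta=Q+W+O(\sigma M)$.

Taking the mean over $(0,\ell)$ gives $|b|/\sigma^2\lesssim1+\rho/\sigma+\sigma M$. For small $\sigma$ we obtain $M\lesssim1+\rho/\sigma$, and the assertion follows. ∎

The first three bounds assumed in the lemma hold for the tangent angle of every $L$-regular completion. Indeed, the known edges have bounded curvature and lengths bounded below, and $\theta$ has bounded oscillation on each arc.

**Lemma 4.2.** *Let $\sigma\le\eta\le\eta_0$, with $\eta_0$ sufficiently small. Let $(E,v)$ be $\eta$-adapted, and suppose that $\|v-K*S(v)\|_\sigma\le\sigma^2$. Then $u=S(v)$ and $E$ have the following properties.*

(a) *$u-1_E=O(\sigma^\infty)$ at distance at least $C\sigma^2$ from $\partial E$.*

(b) *On each arc $|\theta-Q|\le C\sigma$, where $Q$ is a polynomial of degree at most two with $Q(0)=\theta_-$, $Q(\ell)=\theta_+$, and $|Q'|\le C$.*

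*Proof.* We may assume that $\eta$ is the least number $\ge\sigma$ for which the pair is adapted. Lemma 3.3 gives $\|v-v_E\|_\sigma\lesssim\eta^2$. By (5), Lemma 4.1 applies on each arc with $\rho=C\eta^2$.

The functions $Q+W$ join the tangent angles of the known edges continuously. Hence on every component of $\partial E$, the angle $\theta$ is within $O(\sigma+\eta^2)$ of a function with Lipschitz constant $O(1+\eta^2/\sigma)$. So the pair is $C_2(\sigma+\eta^2)$-adapted for some $C_2\ge1$.

Minimality gives $\eta\le C_2(\sigma+\eta^2)$. If $\eta_0\le1/(2C_2)$, then $\eta\le2C_2\sigma$. Now (a) follows from Lemma 3.3, and (b) follows from Lemma 4.1 with $\rho=C\sigma^2$. ∎

We can now determine the shape of sharp solutions. The tolerance $\varepsilon$ in the following theorem does not depend on $\sigma$.

**Theorem 4.3.** *In the setting of section 2, for every $L$ there are $\varepsilon,\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, and let $u$ be a solution of (1) such that*

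$$\|K*u-K*1_F\|_\infty\le\varepsilon$$

*for some $L$-regular, $\varepsilon$-flat completion $F$. Then there is a $2L$-regular completion $E$ for which (a) and (b) of Lemma 4.2 hold.*

*In particular, every sequence of such solutions with fixed $L$ and $\sigma\to0$ has a subsequence that converges in $L^1$ to the indicator function of an Euler completion.*

*Proof.* Let $v=K*u$. The third derivatives of $v-v_F$ are $O(\sigma^{-3})$, so interpolation gives $\|v-v_F\|_\sigma\le\eta:=C\varepsilon^{1/3}$. We may assume that $\sigma\le\varepsilon\le\eta$. We shall replace each arc $\gamma$ of $F$ by one along which $v$ is affine.

Use the coordinates of Lemma 3.2 for $F$ and $v$. For $|\beta|\le2\delta/\ell$ there is a smooth unit vector field $V_\beta=\gamma'(s)+O(\eta)$ on $\Sigma$ with $\nabla y\cdot V_\beta=\beta$. Along its trajectory from $\gamma(0)$, the coordinate $s$ increases at the rate $1+O(\eta)$, and $y=\beta t$ at time $t$.

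The trajectory therefore stays in $\Sigma$ until it reaches $s=\ell$. This happens at a time $\ell_\beta\in[\ell/2,2\ell]$, which depends continuously on $\beta$. By the intermediate value theorem, $\beta\ell_\beta=y(\gamma(\ell))$ for some $\beta$. This trajectory ends at $\gamma(\ell)$ and is our new arc.

At equal values of $s$, the tangents of the two arcs differ by $O(\eta)$, and their positions differ by $O(\eta\min\{\sigma,s,\ell-s\})$. Hence the new boundary is $O(\eta)$-flat and satisfies (R2) with $2L$. It also satisfies (R1) with $2L$. For boundary paths shorter than $\sigma$ this follows from flatness, and for longer ones it follows because points move by $O(\sigma\eta)$ and lengths change by a factor $1+O(\eta)$.

The resulting completion $E$ differs from $F$ only in strips of width $O(\sigma\eta)$, so $\|v_E-v_F\|_\sigma\lesssim\eta$. Thus $(E,v)$ is $C\eta$-adapted, with $2L$ in place of $L$. Since $v=K*S(v)$, Lemma 4.2 applies if $\varepsilon$ is small.

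For the last assertion, pass to a subsequence along which the pairing of $\mathcal P$ is fixed and the lengths and the polynomials $Q$ converge. The arcs then converge in $C^1$. Conditions (R1) and (R2) pass to the limit, so the limit arcs bound an Euler completion. Convergence in $L^1$ follows from (a). ∎

The converse holds for all nondegenerate Euler completions.

**Theorem 4.4.** *In the setting of section 2, let $E_*$ be a nondegenerate Euler completion. For all sufficiently small $\sigma$ there are a solution $u$ of (1) and a completion $E$ which satisfy (a) and (b) of Lemma 4.2. The arcs of $E$, parametrized over $[0,1]$ with constant speed, are $O(\sigma)$-close in $C^1$ to those of $E_*$. In particular,*

$$\|u-1_{E_*}\|_{L^1}\le C\sigma .$$

*The constants may also depend on $E_*$.*

*Proof.* We apply Schauder's theorem [9] to the tangent angles together with a small correction of the smoothed image.

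*Step 1: the unknowns.* Let an arc of $E_*$ have length $\ell_*$ and tangent angle $\theta_*(t)$ at arclength $\ell_*t$. For $\vartheta\in C[0,1]$, consider the curve of length $\ell$ with the same initial point and with

$$\theta(\ell t)=\theta_*(t)+a\,t(1-t)+\vartheta(t),\qquad0\le t\le1.\tag{10}$$

Its chord is $\ell\int_0^1e^{i\theta(\ell t)}dt$. At the unperturbed arc, the derivatives of the chord with respect to $\ell$ and $a$ are $\int_0^1 e^{i\theta_*}$ and $i\ell_*\int_0^1 t(1-t)e^{i\theta_*}$. By (4) they are linearly independent over $\mathbb R$.

For small $\vartheta$, the implicit function theorem therefore determines $a$ and $\ell$, continuously in $\vartheta$, such that the curve has the correct end point and

$$|a|+|\ell-\ell_*|\lesssim\|\vartheta\|_\infty.\tag{11}$$

Let $\mathcal A$ be the set of families $\vartheta$, one function for each arc, with

$$\int_0^1\vartheta=0,\qquad\|\vartheta\|_\infty\le\sigma^{1/4},\qquad|\vartheta(0)|,\,|\vartheta(1)|\le\sigma^{3/4},$$

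$$|\vartheta(t)-\vartheta(t')|\le\sigma^{3/4}(1+|t-t'|/\sigma),\qquad\operatorname{Lip}\vartheta\le\sigma^{-2}.$$

This set is nonempty, convex, and compact in the uniform norm. The boundary of $E_*$ consists of disjoint $C^1$ Jordan curves transversal to $\partial G$. Hence for small $\sigma$ every $\vartheta\in\mathcal A$ defines an $L$-regular completion $E$, with $L$ depending only on $E_*$ and $G$. It is $\eta$-flat with $\eta=C\sigma^{3/4}$.

Let $\mathcal B:=\{\zeta\in C^2(\mathbb R^2):\|\zeta\|_\sigma\le\sigma^{4/3}\}$. For $(\vartheta,\zeta)\in\mathcal A\times\mathcal B$ we put $v:=v_E+\zeta$.

*Step 2: the map.* On each arc, determine $z$ and $b\in\mathbb R$ from

$$z-k*z=b-c_\sigma(v\circ\gamma)'\ \text{ on }[0,\ell],\qquad z=0\ \text{ elsewhere},\qquad\int z=0.\tag{12}$$

Convolution with $k$, restricted to $C[0,\ell]$, is a positive operator of norm less than one. So the first two conditions have a unique solution for every $b$, and its integral is a strictly increasing affine function of $b$. Thus (12) is uniquely solvable.

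Set $\tilde\vartheta(t):=\vartheta(t)+z(\ell t)$, and let $\tilde\zeta$ be the radial projection of $K*(S(v)-1_E)$ onto $\mathcal B$. The map $(\vartheta,\zeta)\mapsto(\tilde\vartheta,\tilde\zeta)$ is continuous. The functions $\tilde\zeta$ form a relatively compact set, because the functions $S(v)-1_E$ are bounded in $L^2$ and supported in a fixed ball.

*Step 3: invariance.* By (5) and (12), the function $\tilde\theta:=\theta+z$ satisfies $\tilde\theta-k*\tilde\theta=b+\omega'$ on $(0,\ell)$. It has the same mean and the same exterior values as $\theta$. Lemma 4.1 therefore applies with $\rho=C\sigma^{4/3}$. Since $\theta_*$ is a quadratic polynomial with end values $\theta_\pm$, we obtain

$$\tilde\vartheta(t)=\tilde a\,t(1-t)+W(\ell t)+O(\sigma),\qquad|W|+|W'|\lesssim\sigma^{1/3},$$

for some number $\tilde a$. As $\tilde\vartheta$ has mean zero, $|\tilde a|\lesssim\sigma^{1/3}$. For small $\sigma$ this gives all conditions in the definition of $\mathcal A$ except the Lipschitz bound. It also shows that $|z|\le1$.

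For the Lipschitz bound, we differentiate $\tilde\theta=\theta+k*z+b-c_\sigma\nabla v(\gamma)\cdot e^{i\theta}$ and use Lemma 3.1:

$$\tilde\theta'=\theta'\big(1-c_\sigma\nabla v\cdot n\big)+k'*z-c_\sigma\nabla^2v\,\gamma'\cdot\gamma'=O(\eta\sigma^{-2}+\sigma^{-1}).$$

Hence $\tilde\vartheta\in\mathcal A$ for small $\sigma$, and Schauder's theorem provides a fixed point.

*Step 4: the fixed point.* At the fixed point $z=0$. By (12), $v$ is affine along each arc, so $(E,v)$ is $\eta$-adapted. Lemma 3.3 gives

$$\|K*(S(v)-1_E)\|_\sigma\le C\sigma^{3/2}<\sigma^{4/3}.$$

The radial projection is therefore inactive, and $v=K*S(v)$. Thus $u=S(v)$ solves (1), and Lemma 4.2 yields (a) and (b).

By (b) and (10), $\vartheta$ is within $O(\sigma)$ of a multiple of $t(1-t)$. Its mean is zero, so $\vartheta=O(\sigma)$. Now (11) gives the $C^1$ estimate, and together with (a) the $L^1$ estimate. ∎

*Remark 4.5.* In Step 2 we may replace $S$ by any continuous map $\tilde S$ into $L^2$ whose values are bounded in $L^2$, are supported in a fixed ball, and satisfy $\|K*(\tilde S(v)-S(v))\|_\sigma\le\sigma^2$ for all $v$ that occur. The projection remains inactive and Lemma 4.2 still applies. We then obtain $v$ with $v=K*\tilde S(v)$ and $\|S(v)-1_{E_*}\|_{L^1}\le C\sigma$.

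## 5. Fixed points of adaptive Haar-wavelet shrinkage

We now consider Algorithm (E) on the grid $h\mathbb Z^2$. The functions $f$ and $v$ are sampled on the grid. In convolutions and in $L^p$ norms, a grid function is identified with its piecewise constant extension.

Let $A$ be the undecimated Haar transform with $m$ levels and the filters $\frac12[1\ \ 1]$ and $\frac12[1\ -1]$, so that $A^{\mathrm T}A=I$. As in [4], $H^{(j)}$ denotes the pair of horizontal and vertical detail filters at level $j$, and $H_{11}^{(j)}$ denotes the diagonal one.

Fix $\tau>0$, and put $g_j:=g_W(|H^{(j)}v|/h)$ at each pixel. The division by $h$ expresses the contrast parameter $\alpha$ in continuous units. The operator $T_v$ keeps the low-pass coefficients. At level $j$ it multiplies

- the component of the coefficient pair parallel to $H^{(j)}v$ by $e^{-4\tau g_j}$,
- the orthogonal component by $e^{-4\tau}$,
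- the diagonal coefficient by $e^{-4\tau(g_j+1)}$.

The first two factors agree when $H^{(j)}v=0$, so $T_v$ is continuous in $v$. Let $S_h(v)$ be the grid function $u$ which equals $f$ outside $G$ and satisfies

$$\langle(I-T_v)Au,A\varphi\rangle=0\quad\text{for all grid functions }\varphi\text{ supported in }G.\tag{13}$$

The fixed points of Algorithm (E) are the solutions of $u=S_h(K*u)$. In this section, $S$ is the continuous solution operator for the diffusivity

$$g(t):=\frac{\sum_{j=1}^m4^j\big(1-e^{-4\tau g_W(2^{j-2}t)}\big)}{(1-e^{-4\tau})\sum_{j=1}^m4^j},\tag{14}$$

which satisfies the assumptions of section 2 with $p=8$.

**Lemma 5.1.** *Fix $\sigma$. On every set that is bounded in $\|\cdot\|_\sigma$, the map $S_h$ is well defined and continuous, and $\|S_h(v)-S(v)\|_{L^2}\to0$ uniformly as $h\to0$.*

*Proof.* On such a set the numbers $g_j$ are bounded below by a positive constant independent of $h$. The squared moduli of the three detail symbols of the first level add up to $1-\cos^2(\xi_1/2)\cos^2(\xi_2/2)$, and all detail symbols vanish at $\xi=0$. Hence the form in (13) is uniformly equivalent to the discrete Dirichlet form. This gives unique solvability, continuity in $v$, and a uniform $H^1$ bound for the bilinear interpolants of $S_h(v)$.

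Take any sequence $h\to0$ and any $v_h$ in the given set. After passing to a subsequence, $v_h\to v$ in $C^1_{\rm loc}$, and $u_h:=S_h(v_h)$ converges in $L^2$ to some $u\in f+H_0^1(G)$. Up to a common sign and the order of the two components,

$$h^{-1}H^{(j)}u_h\rightharpoonup2^{j-2}\nabla u\ \text{ in }L^2,\qquad h^{-1}H^{(j)}v_h\to2^{j-2}\nabla v\ \text{ locally uniformly}.$$

For $\varphi\in C_c^\infty(G)$ we have $h^{-1}H^{(j)}\varphi\to2^{j-2}\nabla\varphi$ and $h^{-1}H_{11}^{(j)}\varphi\to0$ uniformly. The limit of (13) is therefore

$$(1-e^{-4\tau})\sum_{j=1}^m4^{j-2}\int_GD(\nabla v)\nabla u\cdot\nabla\varphi\,dx=0,$$

with the diffusivity (14) in $D$. Thus $u=S(v)$. Since also $S(v_h)\to S(v)$, the assertion follows. ∎

**Theorem 5.2.** *Fix $m,\tau,\alpha$, let $G$ and $f$ be as in section 2, and let $E_*$ be a nondegenerate Euler completion. There are $C,\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and all sufficiently small $h\le h_0(\sigma)$, Algorithm (E) has a fixed point $u_h$ with*

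$$\|u_h-1_{E_*}\|_{L^1}\le C\sigma .$$

*Proof.* By Lemma 5.1, for small $h$ the map $\tilde S=S_h$ satisfies the conditions of Remark 4.5, and $\|S_h(v)-S(v)\|_{L^1}\le\sigma$ for all $v$ that occur there. The remark gives $v=K*S_h(v)$, and $u_h:=S_h(v)$ is the required fixed point. ∎

## 6. Examples

We give two consequences of the theorems. Both hold for (1) under assumption (3) and, on sufficiently fine grids, for Algorithm (E).

In the *first example*, $E_0$ is a disc and $G$ is any $C^2$ hole whose boundary crosses the circle transversally. Circular arcs are nondegenerate Euler spirals, so $E_0$ is itself a nondegenerate Euler completion. Hence there are solutions that restore the disc with $L^1$ error $O(\sigma)$, however large the hidden fraction of the circle is. This agrees with the behavior on the circle observed in [4].

In the *second example*, $G$ is the unit disc. Divide the plane into $2N$ equal sectors, and let $E_0$ coincide near $\partial G$ with the union of every second sector. Choose any noncrossing pairing of the $2N$ points of $\mathcal P$, and join each pair by the circular arc or diameter orthogonal to $\partial G$.

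These arcs are geodesics of the Poincaré disc with distinct, noninterlacing end points, so they are disjoint. They continue the radial edges tangentially. Coloring the regions between them alternately gives a nondegenerate Euler completion, and different pairings give different completions. For small $\sigma$, problem (1) therefore has at least

$$\frac1{N+1}\binom{2N}{N}$$

distinct solutions. In particular, uniqueness fails as soon as four edges enter the hole.

Our results concern steady states. They do not decide which of these is reached from a given initial image, and the mesh size $h_0(\sigma)$ is not quantified. Junctions, edges of varying contrast, and the Charbonnier diffusivity with fixed $\alpha$ are not covered.
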